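# A square root threshold for the Kusuoka-Lyons-Victoir particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kusuoka-Lyons-Victoir (KLV) particle filter keeps $N$ equally weighted particles on a cubature tree. It reallocates them at each of $n$ time steps by the tree based branching algorithm (TBBA). We ask how many particles it needs as the grid is refined, and whether another branching rule could do with fewer. The coefficients of the model are assumed smooth and bounded.

For every unbiased rule, the filter ignores the data when $N=o(\sqrt n)$: its mean, given the observations, converges to the prior. If the sensor is informative and the signal satisfies a mild tail condition, no unbiased rule is consistent unless $N/\sqrt n\to\infty$. This threshold is attained by the sequential TBBA in lexicographic order, whose error is $O(n^{1/4}N^{-1/2}+n^{-1})$. Under the same two conditions, the first term is sharp for the unnormalised filter when $\sqrt n\ll N=e^{o(n)}$. In particular, the bound $O(N^{-1/2}+n^{-1})$ previously stated for this filter is false.

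**Keywords:** Cubature on Wiener space; particle filters; TBBA; lower bounds

## 1 Introduction

Stochastic filtering is concerned with the conditional law $\pi_T$ of a signal $X_T$, given a noisy observation path $Y$ on $[0,T]$. This law is usually approximated by $N$ particles, which are moved and reallocated along a grid of $n$ time steps. The grid must be refined to remove the discretisation error, but every reallocation adds noise.

Crisan and Ortiz-Latorre [9] proposed a filter whose particles live on the tree generated by the cubature method of Kusuoka [11] and Lyons and Victoir [14]. We study the version that uses the data in the branching. There, one application of the TBBA of Crisan and Lyons [8] decides both which particles survive and which cubature path each survivor follows. An error bound of order $N^{-1/2}+n^{-1}$ is stated in [9], and it is noted that the binary tree behind the TBBA may be chosen freely.

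This freedom is considerable. The TBBA acts on the *children* of the particles, so the moves of different particles can be correlated with each other and with the selection. How few particles suffice if this freedom is used in the best way, or if the TBBA is replaced by any unbiased rule at all?

The closest earlier results concern particular rules. If particles follow the law of the signal and have offspring numbers of minimal variance, the mean square error is $O(\sqrt n/N)$; see [6] and Chapter 9 of [2]. Crisan [5] found exact rates for independent branching. These arguments rely on an offspring variance of order $n^{-1/2}$ per particle and step, whereas in the KLV filter this variance can be of order one. Chopin, Singh, Soto and Vihola [4] obtained continuous time limits for fixed $N$ when the weights are $1+O(n^{-1})$. White noise observations give weights $1+O(n^{-1/2})$, which lie outside their setting. Sorting the particles reduces the noise of a single step [10], [12], so one might hope that a well chosen rule needs far fewer than $\sqrt n$ particles.

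In this paper we show that no rule does. We assume throughout that the coefficients are smooth and bounded.

1. For every unbiased rule, the mean of the filter given $Y$ is within $O((N/\sqrt n)^{1/6})$ of the cubature prior (Theorem 4.2).
2. Under Assumption A below, every unbiased rule has a worst-case error of order at least $\min(1,\sqrt n/N)^{1+a}$. This holds for each $a\in(0,1)$, large $n$ and $N\le n^{3/2-a}$ (Theorem 4.4).
3. In lexicographic order, the sequential TBBA adds a mean square error $O(\sqrt n/N)$ to the unnormalised cubature filter (Theorem 5.2). Under Assumption A this order is attained when $\sqrt n\ll N=e^{o(n)}$ (Theorem 5.5). Another choice of binary tree gives $n/N$ when $n\ll N=e^{o(n)}$ (Proposition 5.6).

The obstruction is that particle numbers are integers. One observation changes the expected size of a family of $z$ particles by about $z/\sqrt n$. An integer increment with that mean has a second moment at least as large, however the particles are coupled. A family of much fewer than $\sqrt n$ particles therefore cannot keep its size under control.

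Section 2 fixes the notation, and Section 3 defines the branching rules. Section 4 contains the lower bounds valid for all of them. Section 5 treats the TBBA, and Section 6 collects the main result.

## 2 Basic notation and preliminaries

### 2.1 The filtering problem

The signal and the observation are given by
$$dX_t=V_0(X_t)\,dt+\sum_iV_i(X_t)\circ dB^i_t,\quad X_0=x_0\in\mathbb R^d,\qquad Y_t=\int_0^th(X_s)\,ds+W_t .$$
Here $B$ and $W$ are independent Brownian motions, and the $V_i$ and the vector valued function $h$ belong to $C_b^\infty$. As in [9], $\mathbb E$ denotes expectation under the reference measure $\tilde{\mathbb P}$, for which $Y$ is a Brownian motion independent of $X$. We write $\mathcal Y=\sigma(Y_t,t\le T)$, $\pi_T=\rho_T/\rho_T(\mathbf 1)$ for the filter, and $P_t$ for the semigroup of $X$. Positive constants $c,C$ never depend on $n$, $N$ or the branching rule.

Some of the lower bounds need the following hypothesis.

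**Assumption A.**

- (A1) $h(X_T)$ is not almost surely constant.
- (A2) The tail $G(R)\triangleq\mathbb P(X^1_T>R)$ is positive, and $\log G(R+1)/\log G(R)\to1$ as $R\to\infty$.

Condition (A2) holds if the first coordinate has non-zero additive noise, as the Beneš signal does. Indeed, $X_T^1$ then differs from a Gaussian variable by a bounded amount.

**Lemma 2.1** *Under (A1), $\pi_T(h)$ is not almost surely constant.*

**Proof.** Suppose that $\rho_T(h-a)=0$ for a constant vector $a$. Taking expectations gives $a=\mathbb Eh(X_T)$. Multiplying the $i$-th component by $Y^i_T-Y^i_s$ first gives
$$\int_s^T\mathbb E[(h^i(X_T)-a^i)h^i(X_t)]\,dt=0 .$$
Divide by $T-s$ and let $s\uparrow T$ to get $\operatorname{Var}h^i(X_T)=0$ for all $i$. ■

### 2.2 The cubature tree

Put $\delta=T/n$ and $t_j=j\delta$. Fix a cubature formula of degree $m\ge3$ with positive weights $\lambda_1,\dots,\lambda_{c_d}$. The *nodes* of level $j$ are the words $\beta\in\{1,\dots,c_d\}^j$. We write $|\beta|=j$, $\beta[r]$ for the prefix of length $r$, and $\beta\succeq f$ if $f$ is a prefix of $\beta$. The letter $\gamma$ always denotes a node of level $n$.

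Each node has a weight $\lambda_\beta=\prod_i\lambda_{\beta_i}$ and a position $x_\beta$, obtained by solving the cubature ODEs along $\beta$. Under the law $\lambda=(\lambda_\gamma)$, the sequence $\xi_j=x_{\gamma[j]}$ is a Markov chain. We denote its kernel by $\bar P$. Iterating the one step estimate [9, Proposition 3.6] gives
$$\|\bar P^j\varphi-P_{t_j}\varphi\|_\infty\le C\|\varphi\|_{C^{m+2}_b}/n,\qquad j\le n. \tag{2.1}$$
The increments of $\xi$ are $O(\sqrt\delta)$ and their conditional means are $O(\delta)$. Hence, by orthogonality and Azuma's inequality, for $(j-r)\delta\le\tau\le T$,
$$\mathbb E_\lambda[|\xi_j-\xi_r|\mid\xi_r]\le C\sqrt\tau,\qquad\lambda(|\xi_j-\xi_r|\ge1\mid\xi_r)\le Ce^{-c/\tau}. \tag{2.2}$$

### 2.3 The cubature approximation of Picard's filter

With $\Delta Y_j=Y_{t_{j+1}}-Y_{t_j}$, define
$$w_j(x)\triangleq e^{h(x)\cdot\Delta Y_j-\delta|h(x)|^2/2},\qquad L_\beta\triangleq\prod_{j<|\beta|}w_j(x_{\beta[j]}),\qquad\bar\rho_j\triangleq\sum_{|\beta|=j}\lambda_\beta L_\beta\delta_{x_\beta},$$
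and $\bar\pi_j\triangleq\bar\rho_j/\bar\rho_j(\mathbf 1)$. The results of Picard [15] and Crisan and Ghazali [7] give, as in [9, Corollary 4.7],
$$\mathbb E|\bar\pi_n(\varphi)-\pi_T(\varphi)|\le C/n, \tag{2.3}$$
where $C$ depends on $\varphi$ only through $\|\varphi\|_{C_b^{m+2}}$.

**Lemma 2.2** *Fix $a,a'\in\mathbb R$ and $q\ge1$.*

1. *If $w,w'$ are convex combinations of the variables $w_j(x)$, $x\in\mathbb R^d$, then $\mathbb E[w^aw'^{a'}]\le e^{C\delta}$. Also $\|w_j(x)-w_j(x')\|_4\le C\sqrt\delta\,|h(x)-h(x')|$.*
2. *The variables $\max_jL_{\gamma[j]}^a$ and $\bar\rho_j(\mathbf 1)^a$ have expectation at most $C$. For $r\le j$, $\|(L_{\gamma[j]}/L_{\gamma[r]})^{\pm1}-1\|_q\le C\sqrt{(j-r)\delta}$.*
3. *$\mathbb E[|\bar\pi_n(h)-\bar\pi_k(h)|^2\mid Y_t,t\le t_k]\le C(n-k)\delta$.*

**Proof.** We have $\mathbb Ew_j(x)^a=e^{(a^2-a)\delta|h(x)|^2/2}$, so the first bound follows from the Jensen and Cauchy-Schwarz inequalities. The second follows by differentiating $w_j$ with respect to $h(x)$. For 2, note that $\log L_{\gamma[j]}$ is a Gaussian random walk whose steps have mean and variance $O(\delta)$, and use Doob's and Jensen's inequalities.

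For 3, let $\nu$ be the probability on level $n$ proportional to $\lambda_\gamma L_{\gamma[k]}$, and put $\ell_\gamma=L_\gamma/L_{\gamma[k]}$. Then $\bar\pi_n(h)=\nu(\ell h)/\nu(\ell)$ is within $2\|h\|_\infty\nu(|\ell-1|)$ of $\nu(h)$. By (2.2), $\nu(h)$ is within $C\sqrt{(n-k)\delta}$ of $\bar\pi_k(h)$. Now apply 2. ■

## 3 The control of the computational effort

### 3.1 Unbiased branching rules

Let $(\mathcal F_j)$ be a filtration such that $(Y_t)_{t\le t_j}$ is $\mathcal F_j$-measurable and the increments of $Y$ after $t_j$ are independent of $\mathcal F_j$. Put $\mathcal F_j^+=\mathcal F_j\vee\sigma(Y_t,t\le t_{j+1})$.

**Definition 3.1** *An unbiased branching rule is a family of non-negative integer random variables $Z_\beta$, with $Z_\beta$ measurable for $\mathcal F_{|\beta|}$, such that $\sum_{|\beta|=j}Z_\beta=N$ for each $j$ and, for $|\alpha|=j$,*
$$\mathbb E[Z_{\alpha i}\mid\mathcal F_j^+]=p_{\alpha i}\triangleq Z_\alpha\lambda_i\frac{w_j(x_\alpha)}{\bar w_j},\qquad\bar w_j\triangleq\frac1N\sum_{|\alpha'|=j}Z_{\alpha'}w_j(x_{\alpha'}).$$
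*The associated filters are $\hat\pi_j\triangleq N^{-1}\sum_{|\beta|=j}Z_\beta\delta_{x_\beta}$ and $\hat\rho_j\triangleq S_j\hat\pi_j$, where $S_j\triangleq\prod_{i<j}\bar w_i$.*

The rule may use the positions and the whole past, and may correlate the particles in any way. Any unbiased resampling scheme followed by a random choice of cubature paths is an example.

For a node or a set of nodes $A$ of level $r\le j$, let $Z_j(A)$ and $p_j(A)$ be the sums of $Z_\beta$ and $p_\beta$ over its descendants of level $j$. Put $v_j(A)=\operatorname{Var}(Z_j(A)\mid\mathcal F_{j-1}^+)$.

Since $S_{j+1}p_{\alpha i}=S_jZ_\alpha\lambda_iw_j(x_\alpha)$, induction gives
$$\mathbb E[S_nZ_\gamma\mid\mathcal F_j\vee\mathcal Y]=S_jZ_\beta\frac{\lambda_\gamma L_\gamma}{\lambda_\beta L_\beta},\qquad\beta=\gamma[j]. \tag{3.1}$$
The sequence $S_j$ is a martingale of mean one. We define $d\mathbb P^*=S_n\,d\tilde{\mathbb P}$. By Lemma 2.2 and Doob's inequality, $\max_jS_j$ and each $S_j^{-1}$ have bounded moments of all orders under both measures. The change of measure does not affect conditional laws on $\mathcal F_{j+1}$ given $\mathcal F_j^+$. By (3.1),
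$$\mathbb E^*[Z_\gamma\mid\mathcal F_j]=Z_{\gamma[j]}\,\lambda_\gamma/\lambda_{\gamma[j]}. \tag{3.2}$$
In particular, *every family size $Z_j(A)$ is an integer valued $\mathbb P^*$-martingale.*

### 3.2 The TBBA

Call the children of occupied nodes *sites*, and take any binary tree whose leaves are the sites. The TBBA [8], [9, Section 5] gives each vertex of this tree either the integer part of its total $p$-weight or one particle more, with the correct mean. This is the filter of [9, Section 6.2].

Counts at distinct sites are non-positively correlated. Indeed, this is true of two sibling vertices. Given their counts, the counts below the two are independent, and their means are non-decreasing in those counts.

The pseudo-code in [9] goes through the sites one at a time and remembers only the number of particles left. This is ordered pivotal sampling [3], also called SSP resampling [10]. We speak of the *lexicographic rule* when the sites are taken in lexicographic order, which happens if children are listed parent by parent. The count of every initial segment is then its mean rounded up or down. Hence, if $A$ is a lexicographic interval of nodes,
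$$|Z_j(A)-p_j(A)|<2,\qquad v_j(A)\le\min(1,p_j(A)). \tag{3.3}$$
The bound by $p_j(A)$ comes from negative correlation.

Note that a single particle can have an offspring variance of order one. Suppose its two children have $p=\frac12$ and the preceding weights sum to a half-integer. Then it leaves no offspring with probability $\frac14$.

### 3.3 The variance identity

For bounded $\varphi$ put
$$u_\beta\triangleq\sum_{\gamma\succeq\beta}\frac{\lambda_\gamma L_\gamma}{\lambda_\beta L_\beta}\varphi(x_\gamma).$$
This variable is $\mathcal Y$-measurable and independent of $\mathcal F_{|\beta|}$. By Minkowski's inequality, $\|u_\beta\|_q\le C\bar P^{n-|\beta|}|\varphi|(x_\beta)$. Telescoping gives
$$\hat\rho_n(\varphi)-\bar\rho_n(\varphi)=\frac1N\sum_{j=1}^nS_j\sum_{|\beta|=j}(Z_\beta-p_\beta)u_\beta, \tag{3.4}$$
a sum of martingale differences for $(\mathcal F_j\vee\mathcal Y)$. Let $\mathcal V_j$ be the quadratic form of the covariance matrix of $(Z_\beta)_{|\beta|=j}$ given $\mathcal F_{j-1}^+$. Then
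$$\mathbb E|\hat\rho_n(\varphi)-\bar\rho_n(\varphi)|^2=N^{-2}\sum_j\mathbb E[S_j^2\mathcal V_j(u)]. \tag{3.5}$$
For the TBBA this matrix has zero row sums and non-positive entries off the diagonal. Therefore
$$\mathcal V_j(g)=\frac12\sum_{\beta,\beta'}|\operatorname{Cov}(Z_\beta,Z_{\beta'}\mid\mathcal F^+_{j-1})|\,(g_\beta-g_{\beta'})^2\le2\sum_{|f|=r}v_j(f)g_f^2, \tag{3.6}$$
where the inequality holds whenever $g_\beta=g_{\beta[r]}$ depends only on $\beta[r]$.

## 4 Lower bounds for all unbiased rules

### 4.1 The effect of one observation on a family

For $|f|=r\le k<n$ and a set $U$ of nodes of level $r$, define
$$e_k(f)\triangleq\mathbb E^*[|p_{k+1}(f)-Z_k(f)|\mid\mathcal F_k],\qquad I_k(U)\triangleq\frac1N\mathbb E^*\sum_{f\in U}Z_k(f)\,|h(x_f)-\hat\pi_k(h)|.$$
By Jensen's inequality,
$$e_k(f)\le\mathbb E^*[|Z_{k+1}(f)-Z_k(f)|\mid\mathcal F_k]. \tag{4.1}$$

**Lemma 4.1** *We have $e_k(f)\le C\sqrt\delta\,Z_k(f)$. If $(k+1-r)\delta\le\tau\le T$, then*
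$$\sum_{f\in U}\mathbb E^*e_k(f)\ge c\sqrt\delta\,N\big(I_k(U)-C\lambda(U)\sqrt\tau\big).$$

**Proof.** Sums below run over $\alpha\succeq f$ of level $k$. By the definition of $\mathbb P^*$,
$$e_k(f)=\mathbb E\Big[\Big|\sum_\alpha Z_\alpha(w_k(x_\alpha)-\bar w_k)\Big|\;\Big|\;\mathcal F_k\Big],$$
and Lemma 2.2 gives the upper bound. For a unit vector $\theta$, a Gaussian shift gives
$$\mathbb E[w_k(x)\operatorname{sgn}(\theta\cdot\Delta Y_k)]=\sqrt{2\delta/\pi}\;\theta\cdot h(x)+O(\delta^{3/2}).$$
Testing against this sign and optimising over $\theta$, we obtain
$$e_k(f)\ge\sqrt{2\delta/\pi}\,\Big|\sum_\alpha Z_\alpha(h(x_\alpha)-\hat\pi_k(h))\Big|-C\delta^{3/2}Z_k(f).$$
Replace $h(x_\alpha)$ by $h(x_f)$. By (3.2) and (2.2), $\mathbb E^*\sum_\alpha Z_\alpha|x_\alpha-x_f|\le CN\lambda_f\sqrt\tau$. Summing over $f\in U$ finishes the proof. ■

### 4.2 Below the threshold the data are ignored

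**Theorem 4.2** *For every unbiased rule, all $n,N\ge1$ and every bounded measurable $\varphi$,*
$$\mathbb E\Big|\mathbb E[\hat\pi_n(\varphi)\mid\mathcal Y]-\bar P^n\varphi(x_0)\Big|\le C\|\varphi\|_\infty\Big(\frac N{\sqrt n}\Big)^{1/6}.$$

**Proof.** We may assume that $\kappa\triangleq N/\sqrt n\le1$. We first bound the spread $D_k\triangleq\mathbb E^*\hat\pi_k(|h-\hat\pi_k(h)|)$.

Split $\{0,\dots,n-1\}$ into at most $2n/l$ windows of at most $l=\lceil\kappa^{2/3}n\rceil$ consecutive steps. Consider a window starting at $r$. The $Z_k(f)$, $|f|=r$, are martingales with sum $N$, and $|z|\le z^2$ for integers. So (4.1) gives
$$\sum_k\sum_f\mathbb E^*e_k(f)\le\sum_k\sum_f\mathbb E^*(Z_{k+1}(f)-Z_k(f))^2\le N^2,$$
where $k$ runs over the window. Apply Lemma 4.1 with $U$ the whole of level $r$. By (3.2) and (2.2), $D_k\le I_k(U)+C\sqrt{l\delta}$. Summing over the windows yields
$$\frac1n\sum_{k<n}D_k\le C\Big(\frac{\kappa n}l+\sqrt{l/n}\Big)\le C\kappa^{1/3}. \tag{4.2}$$

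Now put $g_\beta=\bar P^{n-|\beta|}\varphi(x_\beta)$. Then
$$\hat\pi_n(\varphi)-\bar P^n\varphi(x_0)=\sum_{k<n}s_k+\frac1N\sum_{|\beta|\ge1}(Z_\beta-p_\beta)g_\beta,\qquad s_k\triangleq\frac1N\sum_{|\alpha|=k}Z_\alpha\Big(\frac{w_k(x_\alpha)}{\bar w_k}-1\Big)g_\alpha .$$
The second sum has mean zero given $\mathcal Y$. The $s_k$ are $\mathbb P^*$-martingale differences. Lemma 2.2 and Minkowski's inequality give
$$\mathbb E^*[s_k^2\mid\mathcal F_k]\le C\delta\|\varphi\|_\infty^2\,\hat\pi_k(|h-\hat\pi_k(h)|)^2 .$$
As $h$ is bounded, (4.2) implies $\mathbb E^*(\sum s_k)^2\le C\|\varphi\|^2_\infty\kappa^{1/3}$. Finally,
$$\mathbb E\Big|\sum s_k\Big|\le(\mathbb ES_n^{-1})^{1/2}\Big(\mathbb E^*\big(\textstyle\sum s_k\big)^2\Big)^{1/2}.\qquad■$$

Since the theorem concerns the conditional mean, averaging independent runs cannot repair the filter in this regime.

### 4.3 Rare regions

When $N$ is larger, the particles in a region of small probability may still be below the threshold. To exploit this, fix a smooth $\chi$ with $1_{[1,\infty)}\le\chi\le1_{(0,\infty)}$ and put $\psi_R(x)=\chi(x^1-R)$. Let $b=\lceil\sqrt n\rceil$ and
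$$H(z)\triangleq z^2\quad(0\le z\le b),\qquad H(z)\triangleq2bz-b^2\quad(z\ge b).$$
The function $H$ is convex, increasing and $2b$-Lipschitz, and $H(z)\le\min(z^2,2bz)$. Write
$$Z^\psi(f)\triangleq\sum_{\gamma\succeq f}Z_\gamma\psi(x_\gamma),\qquad\eta(\varphi)\triangleq\mathbb E^*|\hat\pi_n(\varphi)-\bar\pi_n(\varphi)|.$$

**Lemma 4.3** *Let Assumption A hold and fix $\varepsilon\in(0,\frac1{10}]$. There are $\theta_0,C_0>0$ such that for each $\theta\in(0,\theta_0]$ there is $R$ with $G(R)\le\theta$ and the following property. If $n\ge C_0\theta^{-1-\varepsilon}$, $r=n-\lceil\theta^\varepsilon n\rceil$ and $\psi=\psi_R$, then $\bar P^n\psi(x_0)\le2\theta$ and every unbiased rule satisfies*
$$\mathbb E^*\sum_{|f|=r}H(Z^\psi(f))\ge N\sqrt n\,\big(c\,\theta^{1+2\varepsilon}-C\eta(h)\big).$$
*The constants do not depend on $\theta$.*

**Proof.** *Step 1: the region.* Let $R$ be the least integer with $G(R)\le\theta$. For small $\theta_0$, (A2) gives
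$$G(R+4)\ge G(R-1)^{1+\varepsilon}\ge\theta^{1+\varepsilon}.$$
Put $\tau=(n-r)\delta\in[T\theta^\varepsilon,2T\theta^\varepsilon]$ and $U=\{f:|f|=r,\ x_f^1>R+2\}$. Apply (2.1) to $\psi_R$ and $\psi_{R+3}$, and use (2.2). For large $C_0$ and small $\theta_0$ we get $\bar P^n\psi(x_0)\le2\theta$ and
$$\lambda(U)\ge G(R+4)-C/n-Ce^{-c/\tau}\ge\theta^{1+\varepsilon}/2 .$$

*Step 2: selection acts on $U$.* By Lemma 2.1, $\inf_a\mathbb E|a-\pi_T(h)|^{1/2}>0$. By (2.3) the same bound holds for $\bar\pi_n(h)$, uniformly in large $n$. So there is $d_0>0$ such that, for all $a$ and $\gamma$,
$$\mathbb E[L_\gamma|a-\bar\pi_n(h)|]\ge\frac{(\mathbb E|a-\bar\pi_n(h)|^{1/2})^2}{\mathbb EL_\gamma^{-1}}\ge d_0 .$$
Let $r\le k<n$. Then (3.1) and Lemma 2.2(3) give
$$\frac1N\mathbb E^*\sum_{f\in U}Z_k(f)|h(x_f)-\bar\pi_k(h)|=\sum_{f\in U}\sum_{\gamma\succeq f}\lambda_\gamma\mathbb E[L_\gamma|h(x_f)-\bar\pi_k(h)|]\ge\lambda(U)(d_0-C\sqrt\tau).$$
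By (3.2) and (2.2), $\mathbb E^*[\hat\pi_n(h)\mid\mathcal F_k]$ is within $C\sqrt\tau$ of $\hat\pi_k(h)$. By Lemma 2.2(3) and Cauchy-Schwarz, $\mathbb E^*[\bar\pi_n(h)\mid\mathcal F_k]$ is within $C\sqrt\tau$ of $\bar\pi_k(h)$. Thus, almost surely,
$$|\hat\pi_k(h)-\bar\pi_k(h)|\le C\sqrt\tau+\mathbb E^*[|\hat\pi_n(h)-\bar\pi_n(h)|\mid\mathcal F_k].$$
It follows that $I_k(U)\ge\lambda(U)(d_0-C\sqrt\tau)-\eta(h)$. For small $\theta_0$, Lemma 4.1 now yields
$$\sum_{k=r}^{n-1}\sum_{f\in U}\mathbb E^*e_k(f)\ge N\sqrt n\,\big(c\tau\lambda(U)-C\eta(h)\big). \tag{4.3}$$

*Step 3: the families become large or die.* If $z,z'\ge0$ are integers and $z<b$, then
$$H(z')-H(z)-H'(z)(z'-z)\ge|z'-z| .$$
Indeed, the left side is convex in $z'$, vanishes at $z$, and equals one at the neighbouring integers. For $z\ge b$ it is non-negative. So the martingale property and (4.1) give
$$\sum_k\mathbb E^*[e_k(f)1_{Z_k(f)<b}]\le\mathbb E^*H(Z_n(f)).$$
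For $z\ge b$ we have $z\le H(z)/b$, and $H(Z_k(f))$ is a submartingale. Hence, by Lemma 4.1,
$$\sum_k\mathbb E^*[e_k(f)1_{Z_k(f)\ge b}]\le C\frac{n\sqrt\delta}b\,\mathbb E^*H(Z_n(f))\le C\,\mathbb E^*H(Z_n(f)).$$
Therefore $\sum_{f\in U}\mathbb E^*H(Z_n(f))$ also satisfies the lower bound (4.3), with other constants.

Finally, $\psi=1$ within distance one of $x_f$ for $f\in U$. By (3.2) and (2.2), replacing $Z_n(f)$ by $Z^\psi(f)$ costs at most $CbN\lambda(U)e^{-c/\tau}$. For small $\theta_0$ this is absorbed by the term $c\tau\lambda(U)N\sqrt n$. Since $\tau\lambda(U)\ge c\theta^{1+2\varepsilon}$, the lemma follows. ■

**Theorem 4.4** *Let Assumption A hold and let $a\in(0,1)$. There are $c>0$ and $n_0$ with the following property. For each $K\ge1$ there is a translate $\psi=\psi_{R(K)}$ such that, whenever $n\ge n_0$, $K\le n^{1-a}$ and $N\le K\sqrt n$, every unbiased rule satisfies*
$$\mathbb E|\hat\pi_n(h)-\pi_T(h)|+\mathbb E|\hat\pi_n(\psi)-\pi_T(\psi)|\ge cK^{-1-a}.$$

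**Proof.** Choose $\varepsilon\le\frac1{10}$ with $\frac{1+2\varepsilon}{(1-2\varepsilon)(1-\varepsilon)}\le1+a$. Put $\theta=\theta_1K^{-1/(1-2\varepsilon)}$, with $\theta_1\le\theta_0$ to be fixed. Then $\theta^{1+\varepsilon}\ge cK^{-1-a}\ge cn^{-1+a^2}$, so Lemma 4.3 applies for large $n$.

As $H$ is convex and $H(0)=0$, it is superadditive. Thus
$$\sum_fH(Z^\psi(f))\le H(N\hat\pi_n(\psi))\le N^2\bar\pi_n(\psi)^2+2bN|\hat\pi_n(\psi)-\bar\pi_n(\psi)|.$$
Hölder's inequality gives $\mathbb E^*\bar\pi_n(\psi)^2\le C\|\bar\rho_n(\psi)\|_4^2\le C\theta^2$. Lemma 4.3 therefore implies
$$c\,\theta^{1+2\varepsilon}\le CK\theta^2+C(\eta(h)+\eta(\psi)).$$
Since $K\theta^2=\theta_1^{1-2\varepsilon}\theta^{1+2\varepsilon}$, a small fixed $\theta_1$ gives $\eta(h)+\eta(\psi)\ge c\theta^{1+2\varepsilon}$.

By Hölder's inequality again, $\eta(\varphi)\le C(\mathbb E|\hat\pi_n(\varphi)-\bar\pi_n(\varphi)|)^{1-\varepsilon}$ for $\varphi=h,\psi$. This proves the claim with $\bar\pi_n$ in place of $\pi_T$. By (2.3) the difference is $O(1/n)$, uniformly in $R$, and this is negligible against $n^{-1+a^2}$. ■

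Taking $K=\max(1,N/\sqrt n)$ gives the second result in the introduction.

## 5 Convergence results for the TBBA

### 5.1 The upper bound for the lexicographic rule

Under the lexicographic rule, a family gains or loses particles through rounding only at its two ends. Its size thus behaves like a random walk.

**Lemma 5.1** *For the lexicographic rule, $|f|\le j$ and $j+l\le n$,*
$$\sum_{k=j+1}^{j+l}\mathbb E^*[v_k(f)\mid\mathcal F_j]\le C\sqrt l\,Z_j(f).$$

**Proof.** Condition on $\mathcal F_j$, omit $f$ from the notation, and put $z=Z_j$. If $z\ge\sqrt l$, use $v_k\le1$. Suppose that $z<\sqrt l$. By (3.3) and Lemma 2.2(1),
$$\mathbb E^*[Z_k^3\mid\mathcal F_{k-1}^+]\le p_k^3+5p_k,\qquad\mathbb E^*[p_k^3\mid\mathcal F_{k-1}]\le e^{C\delta}Z_{k-1}^3 .$$
Hence $\mathbb E^*Z_{j+l}^3\le C(z^3+lz)\le Clz$. As $Z$ is a martingale,
$$\sum_k\mathbb E^*v_k\le\mathbb E^*Z_{j+l}^2\le(z\,\mathbb E^*Z_{j+l}^3)^{1/2}\le C\sqrt l\,z.\qquad■$$

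**Theorem 5.2** *For the lexicographic rule, all $n,N\ge1$ and every bounded measurable $\varphi$,*
$$\mathbb E|\hat\rho_n(\varphi)-\bar\rho_n(\varphi)|^2\le C\|\varphi\|_\infty^2\frac{\sqrt n}N,\qquad\mathbb E|\hat\pi_n(\varphi)-\bar\pi_n(\varphi)|\le C\|\varphi\|_\infty\frac{n^{1/4}}{\sqrt N}.$$
*The constant depends only on $T$ and $\|h\|_\infty$.*

**Proof.** Let $\|\varphi\|_\infty\le1$. We use the size-biased measure $\mathbb Q(d\omega,\gamma)=\mathbb P^*(d\omega)Z_\gamma/N$, familiar from branching processes [13] and particle MCMC [1]. By (3.1), the law of $(Y,\gamma)$ under $\mathbb Q$ has density $L_\gamma$ with respect to $\tilde{\mathbb P}\otimes\lambda$.

*Step 1: a change of measure.* Put $a_j(f)=v_j(f)/p_j(f)\in[0,1]$, with $0/0=0$. Let $\Lambda=\max_jS_jL_{\gamma[j]}/L_\gamma$, which has bounded moments under $\mathbb Q$. If $(g_f)_{|f|=r}$ is $\mathcal Y$-measurable and $1\le r\le j$, then (3.1) gives
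$$\mathbb E\Big[S_j^2\sum_fv_j(f)g_f^2\Big]=\mathbb E\Big[S_j^2\sum_fZ_j(f)a_j(f)g_f^2\Big]\le N\,\mathbb E_{\mathbb Q}[\Lambda\,a_j(\gamma[r])\,g_{\gamma[r]}^2]. \tag{5.1}$$

*Step 2: the rounding noise along $\gamma$.* Put $A_{r,l}=\sum a_j(\gamma[r])$, the sum being over $r\le j<r+l$ with $j\le n$. For $k>j\ge r$,
$$\mathbb E_{\mathbb Q}[a_k(f)\mid\mathcal F_j,\gamma[r]=f]=\mathbb E^*[v_k(f)\mid\mathcal F_j]/Z_j(f).$$
By Lemma 5.1, the part of $A_{r,l}$ after time $j$ has conditional mean at most $C\sqrt l$ given $\mathcal F_j\vee\sigma(\gamma[r])$. Following Khas'minskii's argument, expand $A_{r,l}^4$ over ordered quadruples of times and condition successively. This gives
$$\mathbb E_{\mathbb Q}A_{r,l}^4\le24(1+C\sqrt l)^4. \tag{5.2}$$

*Step 3: a square function.* Put $U_r=u_{\gamma[r]}$ and $L_r=L_{\gamma[r]}$. Under $\tilde{\mathbb P}\otimes\lambda$, the sequence $M_r=L_rU_r$ is the martingale of conditional means of $L_\gamma\varphi(x_\gamma)$ given $(Y,\gamma[r])$. Moreover,
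$$U_r-U_{r-l}=\frac{M_r-M_{r-l}}{L_r}+U_{r-l}\Big(\frac{L_{r-l}}{L_r}-1\Big).$$
Let $\Sigma_l=\sum_r(U_r-U_{r-l})^2$, summed over the positive multiples $r\le n$ of $l$. The inequalities of Burkholder, Doob and Hölder, with Lemma 2.2(2), show that $\Sigma_l$ is bounded in $L^3(\tilde{\mathbb P}\otimes\lambda)$. Hence $\|\Sigma_l\|_{L^2(\mathbb Q)}\le C$.

*Step 4: dyadic decomposition.* For $|\beta|=j$ put $j_s=2^s\lfloor j/2^s\rfloor$. Then
$$u_\beta=u_\varnothing+\sum_{s:\,2^s\le n}g^s_\beta,\qquad g^s_\beta\triangleq u_{\beta[j_s]}-u_{\beta[j_{s+1}]}.$$
Fix $l=2^s$. The term $g^s_\beta$ vanishes unless $r=j_s$ is an odd multiple of $l$. In that case $r\le j<r+l$ and $g_\beta^s=u_{\beta[r]}-u_{\beta[r-l]}$. The maximum below runs over these at most $n/l$ values of $r$. By (3.6), (5.1), (5.2) and Hölder's inequality under $\mathbb Q$,
$$\sum_j\mathbb E[S_j^2\mathcal V_j(g^s)]\le2N\|\Lambda\|_4\|\Sigma_l\|_2\big\|\max_rA_{r,l}\big\|_4\le CN\sqrt l\,(n/l)^{1/4}.$$
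The forms $\mathcal V_j$ vanish on constants. So (3.5) and Minkowski's inequality give
$$\|\hat\rho_n(\varphi)-\bar\rho_n(\varphi)\|_2\le CN^{-1/2}\sum_{2^s\le n}(2^sn)^{1/8}\le CN^{-1/2}n^{1/4}.$$
The second estimate follows by Cauchy-Schwarz from
$$|\hat\pi_n(\varphi)-\bar\pi_n(\varphi)|\le\frac{|\hat\rho_n(\varphi)-\bar\rho_n(\varphi)|+|\hat\rho_n(\mathbf 1)-\bar\rho_n(\mathbf 1)|}{\bar\rho_n(\mathbf 1)}.\qquad■$$

### 5.2 Sharpness

In the rest of this section $n\to\infty$ and $\log N=o(n)$. Let $\Omega_j$ be the event that $|\Delta Y_i|\le\delta^{1/4}$ for all $i<j$. Then $\tilde{\mathbb P}(\Omega_n)\to1$. Events of vanishing $\tilde{\mathbb P}$-probability also have vanishing $\mathbb P^*$-probability.

**Lemma 5.3** *For the TBBA on any binary trees there are $\vartheta<1$ and $r_0=o(n)$ with the following properties. The event $\mathcal D$ that the particles of level $r_0$ occupy distinct nodes has probability tending to one. For large $n$ and $j>r_0$, on $\mathcal D\cap\Omega_j$, the particles of level $j-1$ occupy distinct nodes and every site of level $j$ has $p_\beta\in[1-\vartheta,\vartheta]$.*

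**Proof.** Put $q_{\alpha i}=\lambda_iw_j(x_\alpha)/\bar w_j$. For a suitable $\vartheta<1$ and large $n$, on $\Omega_{j+1}$ we have $q_{\alpha i}\in[1-\vartheta,\vartheta]$ and $\sum_iq_{\alpha i}^2\le\vartheta$. By minimal variance, $Z_{\alpha i}$ has at most the variance of a binomial variable with parameters $(Z_\alpha,q_{\alpha i})$, which has the same mean. Hence $\Pi_j=\sum_{|\beta|=j}Z_\beta(Z_\beta-1)$ satisfies
$$\mathbb E[\Pi_{j+1}1_{\Omega_{j+1}}]\le\vartheta\,\mathbb E[\Pi_j1_{\Omega_j}].$$
Choose $r_0=o(n)$ with $N^2\vartheta^{r_0}\to0$. The last assertion follows by induction, since a site with $p_\beta<1$ receives at most one particle. ■

**Lemma 5.4** *Consider the lexicographic rule and let $K\ge1$. Let $B$ be an $\mathcal F_{r_0}$-measurable interval of nodes of level $r_0$ that holds at least $Kb$ particles on $\mathcal D$. Let $B^-$ and $B^+$ be the nodes before and after it. Uniformly in $B$ and $j>r_0$,*
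$$\mathbb E^*\big[1_{\mathcal D}\,S_j\,|\operatorname{Cov}(Z_j(B^-),Z_j(B^+)\mid\mathcal F_{j-1}^+)|\big]\le CK^{-2}+o(1).$$

**Proof.** Given $\mathcal F_{j-1}^+$, let $\sigma_i\in\{0,1\}$ be the count of the first $i$ sites minus the integer part of its mean. These bits form a Markov chain. Up to sign, the covariance in question is that of the bits at the two ends of the descendants of $B$. It is thus a variance, at most $\frac14$, times the product of the slopes of the affine maps $\sigma_{i-1}\mapsto\mathbb E[\sigma_i\mid\sigma_{i-1}]$. It vanishes if one of these bits is deterministic.

Let site $i$ have weight $p\in(0,1)$, and put $s=\mathbb E\sigma_{i-1}\in(0,1)$. If $s+p<1$, then $\sigma_i\ge\sigma_{i-1}$ and the slope is $1-p/(1-s)\le1-p$. Otherwise $\sigma_i\le\sigma_{i-1}$ and the slope is $(s+p-1)/s\le p$. Both slopes are non-negative. On $\mathcal D\cap\Omega_j$ the covariance is therefore at most $\vartheta^{Z_{j-1}(B)}$ in absolute value.

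It remains to show that $B$ rarely becomes small. Put $\Phi(z)=(z+b)^{-4}$ and write $p_{k+1}(B)=Z_k(B)\varrho$. With $t=Z_k(B)/(Z_k(B)+b)$, convexity gives
$$\Phi(p_{k+1}(B))\le\Phi(Z_k(B))\,(1-t+t\varrho^{-4}),$$
and $\mathbb E^*[\varrho^{-4}\mid\mathcal F_k]\le e^{C\delta}$ by Lemma 2.2(1). By (3.3) and Taylor's formula, rounding multiplies the conditional mean of $\Phi$ by at most $1+C/b^2$. So on $\mathcal D$ we have $\mathbb E^*[\Phi(Z_{j-1}(B))\mid\mathcal F_{r_0}]\le C\Phi(Kb)$, and hence
$$\mathbb P^*(Z_{j-1}(B)\le b\mid\mathcal F_{r_0})\le CK^{-4}.$$
The Cauchy-Schwarz inequality finishes the proof. ■

**Theorem 5.5** *Under Assumption A there is $\psi\in C_b^\infty$ such that, for the lexicographic rule and any $N=N(n)$ with $N/\sqrt n\to\infty$ and $\log N=o(n)$,*
$$\liminf_{n\to\infty}\frac N{\sqrt n}\,\mathbb E|\hat\rho_n(\psi)-\bar\rho_n(\psi)|^2>0 .$$

**Proof.** Take $\varepsilon=\frac1{10}$ and a small fixed $\theta$ in Lemma 4.3, and let $\psi$ and $r$ be as there. For large $n$ we have $r>r_0$. Theorem 5.2 gives $\eta(h)\to0$. Put $K=\lceil\theta^{-1/2}\rceil$. The constants below do not depend on $\theta$.

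On $\mathcal D$, split the particles of level $r_0$ into $\lfloor N/(Kb)\rfloor$ consecutive blocks $B_i$, of sizes between $Kb$ and $2Kb$. Let $\mu_i\ge0$ be the contribution to $\hat\rho_n(\psi)$ of the descendants of $B_i$. Put $\mathcal G=\mathcal F_{r_0}\vee\mathcal Y$. The mean square error is at least $\mathbb E[1_{\mathcal D}\operatorname{Var}(\sum\mu_i\mid\mathcal G)]$. Using $\mu_i\mu_{i+1}\ge0$, we bound this below by $A_1-3A_2+A_3$, where
$$A_1=\mathbb E\Big[1_{\mathcal D}\sum_i\mu_i^2\Big],\quad A_2=\mathbb E\Big[1_{\mathcal D}\sum_i\mathbb E[\mu_i\mid\mathcal G]^2\Big],\quad A_3=\mathbb E\Big[1_{\mathcal D}\sum_{|i-i'|\ge2}\operatorname{Cov}(\mu_i,\mu_{i'}\mid\mathcal G)\Big].$$

*The term $A_1$.* Each occupied node of level $r$ descends from one block, so
$$N^2A_1\ge\mathbb E^*\Big[1_{\mathcal D}S_n\sum_{|f|=r}H(Z^\psi(f))\Big].$$
The inner sum is at most $2bN$. The negative moments of $S_n$ give $\mathbb P^*(S_n<\theta^{1/10})\le C\theta^2$. By Lemma 4.3,
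$$A_1\ge\big(c\,\theta^{13/10}-C\theta^2-o(1)\big)\sqrt n/N .$$

*The term $A_2$.* We have $\mathbb E[\mu_i\mid\mathcal G]=N^{-1}S_{r_0}\sum_{\beta\in B_i}u_\beta$. Put $g=\bar P^{n-r_0}\psi$. By Cauchy-Schwarz and (3.2),
$$A_2\le\frac{CKb}N\,\mathbb E^*[S_{r_0}\hat\pi_{r_0}(g^2)]\le\frac{CKb}N\big(\mathbb E_\lambda\,g(\xi_{r_0})^4\big)^{1/2}.$$
As $r_0=o(n)$, (2.1) and (2.2) show that $g(\xi_{r_0})$ converges in probability to $P_T\psi(x_0)\le\theta$. Hence $A_2\le(CK\theta^2+o(1))\sqrt n/N$.

*The term $A_3$.* Apply the decomposition (3.4) to each $\mu_i$, from level $r_0$ onwards. For sites $\beta,\beta'$ of level $j$, the product $u_\beta u_{\beta'}$ is non-negative, is independent of $\mathcal F_j$, and has mean at most $C$. The covariances between distinct sites are non-positive, and two non-adjacent blocks are separated by a third. Therefore
$$|A_3|\le\frac C{N^2}\sum_{j>r_0}\sum_i\mathbb E^*\big[1_{\mathcal D}S_j|\operatorname{Cov}(Z_j(B_i^-),Z_j(B_i^+)\mid\mathcal F_{j-1}^+)|\big]\le(CK^{-3}+o(1))\frac{\sqrt n}N,$$
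by Lemma 5.4.

Altogether the lower limit is at least $c\theta^{13/10}-C\theta^{3/2}$, which is positive for small $\theta$. ■

### 5.3 Dependence on the binary tree

**Proposition 5.6** *For the TBBA on any binary trees, $\mathbb E|\hat\rho_n(\varphi)-\bar\rho_n(\varphi)|^2\le C\|\varphi\|_\infty^2\,n/N$.*

*Conversely, suppose that at each step the sites are paired uniformly at random, with at most one left over, and that paired sites are siblings in the binary tree. If $N/n\to\infty$, $\log N=o(n)$, $\varphi\in C_b^\infty$ and $\operatorname{Var}\varphi(X_T)>0$, then*
$$\liminf_{n\to\infty}\frac Nn\,\mathbb E|\hat\rho_n(\varphi)-\bar\rho_n(\varphi)|^2>0 .$$

**Proof.** By (3.6), $\mathcal V_j(u)\le2\sum_\beta p_\beta u_\beta^2$, and (3.5) gives the upper bound. The same bound holds at every earlier level.

For the converse, let $j>r_0$ and work on $\mathcal D\cap\Omega_j$. Sibling sites with weights $p,p'$ have covariance $-pp'$ or $-(1-p)(1-p')$. Any two sites are paired with probability at least $1/(c_dN)$. Hence
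$$\mathcal V_j(u)\ge\frac cN\sum_{\beta,\beta'}p_\beta p_{\beta'}(u_\beta-u_{\beta'})^2 .$$
Averaging over the observations after $t_j$ and using Jensen's inequality, we may replace $u_\beta$ by $g(x_\beta)$, where $g=\bar P^{n-j}\varphi$. With $\nu=\mathbb E[\hat\rho_j\mid\mathcal F_{j-1}^+]$, the $j$-th term of (3.5) is then at least
$$\frac cN\,\mathbb E\big[1_{\mathcal D\cap\Omega_j}\big(\nu(\mathbf 1)\nu(g^2)-\nu(g)^2\big)\big].$$
By the upper bound, replacing $\nu$ by $\bar\rho_j$ and removing the indicator changes this expectation by $o(1)$, uniformly in $j$. Since $\mathbb E[L_\beta L_{\beta'}]\ge c$, the resulting expectation is at least $c\operatorname{Var}_\lambda g(\xi_j)$. By (2.1) and (2.2), this is bounded below for large $n$ and all $t_j$ in a fixed small neighbourhood of $T$. There are at least $cn$ such values of $j$. ■

## 6 Main result for the KLV particle filter

Call a sequence of rules, with $N=N(n)$ particles, *consistent* if $\mathbb E|\hat\pi_n(\varphi)-\pi_T(\varphi)|\to0$ for every $\varphi\in C_b^\infty$.

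**Theorem 6.1**

1. *For every $\varphi\in C_b^\infty$, the KLV particle filter with the lexicographic rule satisfies*
$$\mathbb E|\hat\pi_n(\varphi)-\pi_T(\varphi)|\le C(\varphi)\Big(\frac{n^{1/4}}{N^{1/2}}+\frac1n\Big).$$
2. *Under Assumption A the following are equivalent:*
   - *some sequence of unbiased rules is consistent;*
   - *the lexicographic rule is consistent;*
   - *$N/\sqrt n\to\infty$.*
3. *Under (A1), no family of unbiased rules satisfies $\mathbb E|\hat\pi_n(h)-\pi_T(h)|\le C(N^{-1/2}+n^{-1})$ for all $n$ and $N$.*

**Proof.** Part 1 combines Theorem 5.2 with (2.3). It shows that the lexicographic rule is consistent when $N/\sqrt n\to\infty$. If $N\le K\sqrt n$ along a subsequence, Theorem 4.4 with this fixed $K$ excludes consistency for every rule. This proves part 2.

For part 3, fix $N$. Theorem 4.2, (2.1) and Jensen's inequality give
$$\liminf_{n\to\infty}\mathbb E|\hat\pi_n(h)-\pi_T(h)|\ge\mathbb E|\pi_T(h)-\mathbb Eh(X_T)| .$$
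The right side is positive by Lemma 2.1 and does not depend on $N$. ■

**Remark 6.2** Part 3 contradicts the second estimate of [9, Theorem 6.7]. That estimate rests on the induction in [9, Theorem 6.4], whose step returns a larger bound than the one it assumes. The first filter of [9] keeps the likelihood weights on the particles and is not affected.

**Remark 6.3** Theorem 5.5 proves sharpness for the unnormalised filter and one smooth test function. For the normalised filter we have determined the threshold exactly. Above it, our bounds leave a gap between the exponent $\frac12$ of $\sqrt n/N$ in Theorem 5.2 and the exponent $1+a$ in Theorem 4.4. The lower bounds do not cover unequal weights, a random population size or biased corrections.

## References

[1] Andrieu, C., Doucet, A. & Holenstein, R. 2010 Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72**, pp. 269–342.

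[2] Bain, A. & Crisan, D. 2009 *Fundamentals of Stochastic Filtering.* Springer.

[3] Chauvet, G. 2012 On a characterization of ordered pivotal sampling. *Bernoulli* **18**, pp. 1320–1340.

[4] Chopin, N., Singh, S. S., Soto, T. & Vihola, M. 2022 On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50**, pp. 3197–3222.

[5] Crisan, D. 2003 Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation. *Ann. Probab.* **31**, pp. 693–718.

[6] Crisan, D., Gaines, J. & Lyons, T. 1998 Convergence of a branching particle method to the solution of the Zakai equation. *SIAM J. Appl. Math.* **58**, pp. 1568–1590.

[7] Crisan, D. & Ghazali, S. 2007 On the convergence rates of a general class of weak approximations of SDEs. *Stochastic differential equations: theory and applications*, pp. 221–248. World Scientific.

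[8] Crisan, D. & Lyons, T. 2002 Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods Appl.* **8**, pp. 343–355.

[9] Crisan, D. & Ortiz-Latorre, S. 2013 A Kusuoka-Lyons-Victoir particle filter. *Proc. R. Soc. A* **469**, 20130076. Statements and numbering are quoted from the preprint of February 18, 2013.

[10] Gerber, M., Chopin, N. & Whiteley, N. 2019 Negative association, ordering and convergence of resampling methods. *Ann. Statist.* **47**, pp. 2236–2260.

[11] Kusuoka, S. 2001 Approximation of expectation of diffusion process and mathematical finance. *Adv. Stud. Pure Math.* **31**, pp. 147–165.

[12] Li, Y., Wang, W., Deng, K. & Liu, J. S. 2022 Stratification and optimal resampling for sequential Monte Carlo. *Biometrika* **109**, pp. 181–194.

[13] Lyons, R., Pemantle, R. & Peres, Y. 1995 Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* **23**, pp. 1125–1138.

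[14] Lyons, T. & Victoir, N. 2004 Cubature on Wiener space. *Proc. R. Soc. Lond. A* **460**, pp. 169–198.

[15] Picard, J. 1984 Approximation of nonlinear filtering problems and order of convergence. *Lecture Notes in Control and Inform. Sci.* **61**, pp. 219–236. Springer.
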